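# The optimal convergence rate for LASSO with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient LASSO of Kim and Kim (2004) minimizes a smooth convex risk under $d$ separate $L_1$ constraints. Their main theorem bounds the error after $m$ steps by $2M/(m+2)$, where $M$ is the smoothness constant times the squared diameter of the set of fitted vectors. We keep their assumptions and their constant $M$, and find the best rate attainable deterministically with $m$ gradient evaluations and products with the design matrix. For blocks of at most $p$ inputs, our algorithm has error $O(M\log(2p)/m^2)$, however many constraints there are. For $d$ blocks of size $p\ge 2$ in high dimension, the optimal error is of exact order
$$M\min\{1/m,\ \log p/m^2,\ d\log^2p/m^3\}.$$
We also determine the optimal rate for large blocks of unequal sizes. The upper and lower bounds differ only by an absolute constant.

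## 1. Introduction

The LASSO of Tibshirani (1996) fits a model under a bound on the $L_1$ norm of its coefficients. In structured models, it is natural to divide the coefficients into $d$ blocks and give each block its own bound. Kim and Kim (2004) proposed the gradient LASSO for this problem, with the error bound $2M/(m+2)$. The bound involves neither the number of inputs, nor the number of blocks, nor any condition number of the design.

Their algorithm belongs to the family of Frank and Wolfe (1956). The order $M/m$ cannot be improved if the feasible set is accessible only through linear minimization (Jaggi, 2013; Lan, 2013), and the linear rates of Lacoste-Julien and Jaggi (2015) depend on condition numbers. However, a step of the gradient LASSO computes the inner product of the gradient with every input, and then uses only the largest one. A method that uses all of these numbers might converge faster.

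Several such methods are known. The accelerated entropic method of Nesterov (2005) has error $O(L(\sum_lR_l)^2\log(2p)/m^2)$, where $L$ is the smoothness constant and $R_l$ is the largest column norm in block $l$. The factor $L(\sum_lR_l)^2$ can equal $dM/4$, so this guarantees no improvement when $d\ge m$. For one $L_1$ ball, Ouyang (2026) obtained the order $m^{-3}$ for quadratics. Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtained it up to logarithms for general smooth functions. Their constant is the Euclidean smoothness constant in the coefficients, which here can be of order $pM$. Karmarkar et al. (2026) solved games between a ball and a simplex with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, nearly matching the lower bound of Kornowski and Shamir (2024). This gives $\tilde O(M/m^3)$ for noiseless least squares with $d=1$. We know of no earlier bound of the form $M/m^a$ with $a>1$, even up to logarithms, that holds uniformly in $d$.

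We prove such a bound and identify the optimal rate. For $d$ blocks of size $p$ in high dimension, the errors compare as follows, in units of $M$.

| Method | Order of the error |
|---|---|
| Frank–Wolfe type | $1/m$ |
| Accelerated entropic method | $d\log p/m^2$ |
| This paper, upper and lower bound | $\min\{1/m,\ \log p/m^2,\ d\log^2p/m^3\}$ |

Our algorithm is an accelerated level method (Lemaréchal et al., 1995; Lan, 2015). That slowly moving centers speed up such methods is due to Martínez-Rubio and Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026). Controlling the movement by averaging over random linear functions follows the Steiner point analysis of Bubeck et al. (2020) and Loginov et al. (2026). Like Karmarkar et al. (2026), we learn the matrix while optimizing. We also borrow second-order corrections (Cesa-Bianchi et al., 2007; Hazan & Kale, 2010) and adaptive scaling (Duchi et al., 2011) from online learning. The new ingredient is a center whose block weights are learned from the products, with a total weight controlled by $M$ and not by $d$.

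Section 2 describes the problem and section 3 the algorithm. Section 4 proves the convergence rate, section 5 proves the lower bound, and section 6 discusses the limits of the results.

## 2. LASSO

Let $X=(X_1,\dots,X_d)$ be the design, where $X_l$ is an $n\times p_l$ matrix and $p_1\ge\dots\ge p_d$. We absorb the $L_1$ bound of each block into its columns. The set of fitted vectors is then
$$\mathcal S=\Big\{\sum_{l=1}^dX_lv_l:\ |v_l|_1\le1\text{ for all }l\Big\}.$$
The risk $C$ is convex and differentiable, and $\nabla C$ is $L$-Lipschitz on $\mathcal S$ in the Euclidean norm $\|\cdot\|$, with $L>0$. Put
$$C^*=\min_{\mathcal S}C,\qquad \Delta C(F)=C(F)-C^*,\qquad R=\max_{f\in\mathcal S}\|f\|,\qquad M=L\,\mathrm{diam}(\mathcal S)^2=4LR^2.$$
These are the assumptions and the constant of Kim and Kim (2004).

A *query* is one product $Xv$, one product $X^\top u$, or one evaluation of $(C,\nabla C)$ at a point of $\mathcal S$. A *method* knows $L$ and the dimensions, makes queries adaptively, and returns a coefficient vector. Apart from its line search, a gradient LASSO step takes three queries.

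**Example 1.** *Linear and logistic regression.* With a single constraint, $d=1$ and $R$ is the largest norm of a rescaled column. We may take $L=1$ for $C(f)=\frac12\|f-y\|^2$ and $L=1/4$ for the logistic loss.

**Example 2.** *Likelihood basis pursuit.* Expand each component of a functional ANOVA model in $n$ kernel functions, and give each component its own bound. Then $p_l=n$. With all second order interactions, $d$ is quadratic in the number of variables and can easily exceed the number of iterations.

**Remark.** For $d>1$, the bound $2M/(m+2)$ requires a change in the gradient LASSO, which updates one block per step. Take $X=I_2$, $p_1=p_2=1$ and $C(f)=\frac12\|f-(a,a)\|^2$ with $a\ge1$. Then $M=8$, but the error after one step is at least $a-1/2$. The bound does hold for the Frank–Wolfe method that moves all blocks together (Jaggi, 2013). This uses the same number of products, and we take it as the benchmark.

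## 3. Algorithm

Let $A_l=(X_l,-X_l)$, with columns $x_{lj}$ for $j\le 2p_l$, and let $A=(A_1,\dots,A_d)$. Let $W$ be the product of the probability simplices in $\mathbb R^{2p_l}$. Then $\mathcal S=AW$, and a product with $A$ or $A^\top$ costs one query. Define
$$\ell_l=2+\log(2p_l)\ \ (l\le d),\qquad \ell_l=2\ \ (l>d),\qquad B_q=\sum_{l\le q}\ell_l^2,$$
$$\Theta_1(T)=\min_{q\in\{1,2,\dots\}}\Big(\frac1q+\frac{B_q}{T^2}\Big),\qquad \Theta_2(T)=\frac1{T^2}\sum_{l\le d}(\ell_l+\log T)^2,\qquad \Theta=\min\{1,\Theta_1,\Theta_2\}.$$
The expression in $\Theta_1$ increases for $q\ge T$, so a minimizing $q$ is at most $T$. Also, $T^2\Theta(T)$ is nondecreasing in $T$.

The algorithm works in stages. A stage has a length $T\ge4$. It starts from a point $F\in\mathcal S$ and a lower bound $\underline C\le C^*$, with gap $G=C(F)-\underline C>0$. It sets
$$\delta=10^{-4}\sqrt{GT/L}$$
and chooses its other parameters by one of two rules.

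* **Rule 1**, used if $\Theta_1(T)\le\Theta_2(T)$. With the minimizing $q$, let $\kappa=\sqrt{q/T}$, $\mu=1/\delta$, $\sigma=0$ and $B=B_q$.
* **Rule 2**, used otherwise. Let $\kappa=1$, $\mu=0$, $\sigma=\sqrt{2\log T}$ and $B=T^2\Theta_2(T)$.

**Block weights.** The stage builds an orthonormal sequence $u_1,u_2,\dots$ in $\mathbb R^n$ and queries $a_s=A^\top u_s$. Write $a_{sl}$ for block $l$ of $a_s$, and $a_{slj}$ for its entries. Start from $r_{0l}=\delta/\sum_{i\le d}\ell_i$. Call the index $s$ *large* if
$$\sum_l(|a_{sl}|_\infty-r_{s-1,l})_+>\delta.$$
The weights are updated by
$$\rho_{sl}=\max_j\Big(\sum_{i\le s}a_{ilj}^2\Big)^{1/2},\qquad r_{sl}=\max\big\{r_{s-1,l},\ \kappa\rho_{sl},\ |a_{sl}|_\infty\mathbf 1(s\text{ is large})\big\}.$$
Whether or not $s$ is large, we then have
$$\sum_l(|a_{sl}|_\infty-r_{sl})_+\le\delta.\tag{1}$$

**Centers.** At step $t$, the stage holds a polytope $K_t\subseteq W$ and a subspace $V_t=\mathrm{span}(u_1,\dots,u_k)$, where $k=\dim V_t$. Let
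$$H_l(w_l)=\ell_l+\sum_jw_{lj}\log w_{lj}\in[2,\ell_l],\qquad Q_s(w)=\sum_{l,j}\frac{a_{slj}^2w_{lj}}{r_{sl}}.$$
For independent standard normal variables $\xi=(\xi_1,\xi_2,\dots)$, define
$$\Psi_t(w,\xi)=\sum_lr_{kl}H_l(w_l)+\sum_{s\le k}\Big\{(1+\sigma^2)Q_s(w)+\mu\langle a_s,w\rangle^2-\sigma\xi_s\langle a_s,w\rangle\Big\}.$$
This function is strictly convex in $w$. Let $\omega_t(\xi)$ be its minimizer on $K_t$. The *center* is $w_t=E\,\omega_t(\xi)\in K_t$. It is a deterministic function of the answers already received. Under Rule 1, it is the solution of a single convex program.

**One stage of length $T$**

1. Set $\tau=\underline C+G/2$, $\gamma=4/T$, $f_0=F$, $K_0=W$ and $V_0=\{0\}$. The center $w_0$ is uniform in each block, so $z_0=Aw_0=0$.
2. For $t=1,\dots,T$:
   * (a) Evaluate $C$ and $g_t=\nabla C$ at $\hat f_t=(1-\gamma)f_{t-1}+\gamma z_{t-1}$.
   * (b) Let $V_t=V_{t-1}+\mathrm{span}(z_{t-1},g_t)$. Extend the orthonormal basis, query the new $a_s$, and update the weights.
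   * (c) Let $K_t=\{w\in K_{t-1}:C(\hat f_t)+\langle g_t,Aw-\hat f_t\rangle\le\tau\}$. If $K_t$ is empty, return $(f_{t-1},\tau)$.
   * (d) Compute the center $w_t$ and query $z_t=Aw_t$.
   * (e) Let $f_t$ be whichever of $f_{t-1}$ and $(1-\gamma)f_{t-1}+\gamma z_t$ has the smaller risk.
3. Return $(f_T,\underline C)$.

**Level algorithm for LASSO**

1. Find $F\in\mathcal S$ minimizing $\langle\nabla C(0),F\rangle$, evaluate $C(F)$, and set $\underline C=C(0)+\langle\nabla C(0),F\rangle$.
2. For $T=4,8,16,\dots$, run six stages of length $T$, each time replacing $(F,\underline C)$ by the returned pair. Stop if the gap is zero.

The initialization takes four queries. Step (c) takes none, since $g_t\in V_t$. A stage therefore takes at most $5T$ queries. Every $f_t$ is a known convex combination of points with known coefficients, so its coefficients are available as well. The algorithm does not need to know $M$ or the column norms.

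## 4. Convergence Analysis

Let $F_m$ be the point $F$ held by the algorithm after $m$ queries, and define
$$\psi(m)=\max_{1\le q\le d}\ \min\Big\{\frac1{qm},\ \frac1{m^3}\sum_{l\le q}\log^2(mp_l)\Big\}.$$

**Theorem 1** *There is an absolute constant $c$ such that, for every problem of section 2 and every $m\ge4$,*
$$\Delta C(F_m)\le cM\min\Big\{\psi(m),\ \frac{\log(2p_1)}{m^2}\Big\}.$$
*In particular,*
$$\Delta C(F_m)\le cM\min\Big\{\frac1m,\ \frac{\log(2p_1)}{m^2},\ \frac{d\log^2(mp_1)}{m^3}\Big\}.$$
*The same bounds hold for the computed gap $C(F_m)-\underline C$.*

The proof uses five lemmas. The first collects elementary facts which allow the number of queried directions to replace the number of blocks. Let $R_l=\max_j\|x_{lj}\|$.

**Lemma 1** *We have $\sum_lR_l^2\le R^2$. Moreover, for any orthonormal $u_1,\dots,u_k$, with $P$ the orthogonal projection onto their span,*
$$\sum_l\max_{s\le k}|A_l^\top u_s|_\infty\le R\sqrt k,\qquad \sum_l\max_j\|Px_{lj}\|\le R\sqrt{\pi k/2}.$$

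**Proof.** For a set $I$ of blocks, let $R(I)$ be the largest norm of a fitted vector that uses only those blocks. Take disjoint sets $I_s$ and vectors $f_s$ attaining $R(I_s)$. Every sum $\sum_s\pm f_s$ lies in $\mathcal S$. Averaging its squared norm over the signs gives $\sum_sR(I_s)^2\le R^2$. Singletons give the first claim.

Next assign each block $l$ to one index $s$ that maximizes $|A_l^\top u_s|_\infty$, and let $I_s$ be the set of blocks assigned to $s$. The sum $\sum_{l\in I_s}|A_l^\top u_s|_\infty$ equals $\langle u_s,f\rangle$ for a fitted vector $f$ that uses only $I_s$. It is therefore at most $R(I_s)$, and the Cauchy–Schwarz inequality gives the second claim.

Finally, let $x_l$ be a column of $A_l$ that maximizes $\|Px_{lj}\|$, and let $g$ be a standard normal vector in the range of $P$. Then $\sum_l|\langle g,x_l\rangle|\le R\|g\|$. Taking expectations gives $\sqrt{2/\pi}\sum_l\|Px_l\|\le R\sqrt k$. □

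In Lemmas 2–4 we fix a stage that completes all $T$ steps. For the analysis only, we add a state with $K_{T+1}=K_T$ and $V_{T+1}=V_T+\mathrm{span}(z_T)$, and define its weights, center and $z_{T+1}$ as before. Since $z_0=0$, we have $\dim V_{T+1}\le2T$. Let $P_t$ be the orthogonal projection onto $V_t$, and put
$$\phi_t(\xi)=\min_{w\in K_t}\Psi_t(w,\xi),\qquad \Phi_t=E\phi_t(\xi).$$
The sets, directions and weights do not depend on $\xi$, and $\Phi_0\ge0$. Call the stage *regular* if it uses Rule 2, or if it uses Rule 1 and $\delta\ge R/\sqrt q$.

**Lemma 2** *In a regular stage, $\Phi_{T+1}\le5T\delta+5R\sqrt B$.*

**Proof.** Let $k=\dim V_{T+1}$ and fix $w\in K_{T+1}$. For given $l$ and $j$, put $\Sigma_s=\sum_{i\le s}a_{ilj}^2$. Since $r_{sl}\ge\kappa\sqrt{\Sigma_s}$,
$$\sum_{s\le k}\frac{a_{slj}^2}{r_{sl}}\le\frac2\kappa\sum_{s\le k}\big(\sqrt{\Sigma_s}-\sqrt{\Sigma_{s-1}}\big)\le\frac{2\rho_{kl}}\kappa.$$
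The Gaussian term of $\Psi_{T+1}(w,\xi)$ has mean zero, so
$$\Phi_{T+1}\le\sum_lr_{kl}\ell_l+\frac{2(1+\sigma^2)}\kappa\sum_l\rho_{kl}+\mu R^2.\tag{2}$$
Let $\alpha_l$ be the maximum of $|a_{sl}|_\infty$ over the large indices $s$, or zero if there are none. Put $\beta_l=\max\{\alpha_l,\kappa\rho_{kl}\}$. Then $\rho_{kl}\le R_l$, $\beta_l\le R_l$ and $r_{kl}\le r_{0l}+\beta_l$. Also, $\sum_lr_{0l}\ell_l=\delta$.

Under Rule 2, the right side of (2) is thus at most
$$\delta+\sum_lR_l(\ell_l+2+4\log T)\le\delta+4\sum_lR_l(\ell_l+\log T)\le\delta+4R\sqrt B,$$
by Lemma 1 and the Cauchy–Schwarz inequality.

Under Rule 1, let $N$ be the number of large indices. Before index $s$, the running maximum that defines $\alpha_l$ is at most $r_{s-1,l}$. Hence each large index raises the sum of these maxima by more than $\delta$. Applying Lemma 1 to the large directions alone gives
$$N\delta\le\sum_l\alpha_l\le R\sqrt N.$$
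It follows that $\sqrt N\le R/\delta$ and $\sum_l\alpha_l\le R^2/\delta\le R\sqrt q$. Lemma 1 also gives $\sum_l\rho_{kl}\le R\sqrt{\pi T}$. Therefore $\sum_l\beta_l\le(1+\sqrt\pi)R\sqrt q\le3R\sqrt q$. Since the $\ell_l$ are nonincreasing,
$$\sum_l\beta_l\ell_l\le\sum_{l\le\min(q,d)}R_l\ell_l+3R\sqrt q\,\ell_q\le4R\sqrt{B_q}.$$
The second term of (2) is at most $2\sqrt\pi\,TR/\sqrt q\le4T\delta$. The third is $R^2/\delta\le R\sqrt q\le R\sqrt{B_q}$. Adding the three bounds proves the lemma. □

For $w,w'\in W$, let $\mathrm{KL}_l(w',w)=\sum_jw'_{lj}\log(w'_{lj}/w_{lj})$, and define the Hellinger distance $h_l$ by
$$h_l(w',w)^2=\sum_j\Big(\sqrt{w'_{lj}}-\sqrt{w_{lj}}\Big)^2.$$
We use the standard inequalities $h_l^2\le\mathrm{KL}_l$ and $h_l^2\le2$.

**Lemma 3** *Let $0\le t<t'\le T+1$, $k=\dim V_t$, $k'=\dim V_{t'}$, $\omega=\omega_t(\xi)$ and $\omega'=\omega_{t'}(\xi)$. Let $E_k$ denote expectation given $\xi_1,\dots,\xi_k$. Then $D=E_k\phi_{t'}-\phi_t$ satisfies*
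$$D\ge E_k\Big[\frac13\sum_lr_{k'l}\,h_l(\omega',\omega)^2+\sum_{k<s\le k'}Q_s(\omega')+\frac\mu2\|P_tA(\omega'-\omega)\|^2\Big]\ge0.$$

**Proof.** Suppose $\Xi(w)$ is the sum of $\sum_lr_lH_l(w_l)$, $\mu\|P_tAw\|^2$ and an affine function, with all $r_l>0$. If $x$ minimizes $\Xi$ on $K_t$, then
$$\Xi(w)-\Xi(x)\ge\sum_lr_l\mathrm{KL}_l(w,x)+\mu\|P_tA(w-x)\|^2\qquad(w\in K_t).\tag{3}$$
Indeed, $y\log y$ has slope $-\infty$ at zero, so the support of $x$ contains that of every $w\in K_t$. On this support, (3) is the first order optimality condition.

Write $r_l=r_{kl}$ and $r_l'=r_{k'l}$. Let $\tilde\omega$ and $\tilde\phi$ be the minimizer and the minimum on $K_t$ of
$$\tilde\Psi=\Psi_t+\sum_l(r_l'-r_l)H_l.$$
Both depend only on $\xi_1,\dots,\xi_k$. Apply (3) to $\Psi_t$, and use $\mathrm{KL}_l\ge h_l^2$ and $H_l\ge2\ge h_l^2$. This gives
$$\tilde\phi-\phi_t\ge\sum_lr_l'h_l(\tilde\omega,\omega)^2+\mu\|P_tA(\tilde\omega-\omega)\|^2.\tag{4}$$
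In the rest of the proof, sums over $s$ run over $k<s\le k'$. Since $\omega'\in K_t$, we may apply (3) to $\tilde\Psi$. Dropping the new terms $\mu\langle a_s,\omega'\rangle^2\ge0$, we get
$$\phi_{t'}-\tilde\phi\ge\sum_lr_l'\mathrm{KL}_l(\omega',\tilde\omega)+\mu\|P_tA(\omega'-\tilde\omega)\|^2+\sum_s\big\{(1+\sigma^2)Q_s(\omega')-\sigma\xi_s\langle a_s,\omega'\rangle\big\}.\tag{5}$$

To bound the Gaussian term, put
$$\zeta_{lj}=\sum_s\Big(\frac{2\sigma\xi_sa_{slj}}{r_l'}-\frac{2\sigma^2a_{slj}^2}{r_l'^2}\Big),$$
so that $E_ke^{\zeta_{lj}}=1$. The Gibbs variational inequality states that
$$\langle\zeta_l,\omega_l'\rangle\le\mathrm{KL}_l(\omega',\tilde\omega)+\log\sum_j\tilde\omega_{lj}e^{\zeta_{lj}}.$$
By Jensen's inequality, the last term has nonpositive conditional mean. Multiply by $r_l'/2$, sum over $l$, and use $r_l'\ge r_{sl}$ to obtain
$$E_k\sum_s\sigma\xi_s\langle a_s,\omega'\rangle\le E_k\Big[\frac12\sum_lr_l'\mathrm{KL}_l(\omega',\tilde\omega)+\sigma^2\sum_sQ_s(\omega')\Big].$$
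These expectations are finite, because (5) bounds the divergences by a function of linear growth in $\xi$. Substituting in (5) gives
$$E_k\phi_{t'}-\tilde\phi\ge E_k\Big[\frac12\sum_lr_l'h_l(\omega',\tilde\omega)^2+\mu\|P_tA(\omega'-\tilde\omega)\|^2+\sum_sQ_s(\omega')\Big].$$
Add (4) and apply the triangle inequality, using $x^2/2+y^2\ge(x+y)^2/3$ and $x^2+y^2\ge(x+y)^2/2$. □

Let $\Gamma=\sum_{t=1}^T\|z_t-z_{t-1}\|$ be the total movement of the fitted centers.

**Lemma 4** *In a regular stage, $\Gamma\le220\,(T\delta+R\sqrt B)$.*

**Proof.** Use the notation of Lemma 3 with $t'\le t+2$, and let $\bar D=ED=\Phi_{t'}-\Phi_t$. We first show that
$$\|P_{t'}(z_{t'}-z_t)\|\le14\bar D+5\delta+R/T.\tag{6}$$

*New directions.* Fix $k<s\le k'$ and a block $l$, and write $h_l=h_l(\omega',\omega)$. With $\epsilon_j=\sqrt{\omega'_{lj}}-\sqrt{\omega_{lj}}$, we have $\omega'_{lj}-\omega_{lj}=2\epsilon_j\sqrt{\omega'_{lj}}-\epsilon_j^2$. Hence
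$$|\langle a_{sl},\omega'_l-\omega_l\rangle|\le\sum_j\frac{a_{slj}^2\omega'_{lj}}{r_{sl}}+r_{sl}h_l^2+|a_{sl}|_\infty h_l^2.$$
The last term is at most $r_{sl}h_l^2+2(|a_{sl}|_\infty-r_{sl})_+$. Summing over $l$ and using (1) gives
$$|\langle a_s,\omega'-\omega\rangle|\le Q_s(\omega')+2\sum_lr_{k'l}h_l^2+2\delta.$$
Lemma 3 now yields $|\langle u_s,z_{t'}-z_t\rangle|\le6\bar D+2\delta$. There are at most four new directions, so
$$\|(P_{t'}-P_t)(z_{t'}-z_t)\|\le12\bar D+4\delta.$$

*Old directions, Rule 1.* Since $\mu=1/\delta$, Lemma 3 gives $\|P_t(z_{t'}-z_t)\|\le\sqrt{2\delta\bar D}\le\bar D+\delta$.

*Old directions, Rule 2.* Take a unit vector $v=\sum_{s\le k}v_su_s$. Put $Z=\sum_{s\le k}v_s\xi_s$ and $\partial_v=\sum_{s\le k}v_s\,\partial/\partial\xi_s$. The minimizers are unique, so Danskin's theorem and dominated convergence give
$$\partial_vD=\sigma E_k\langle v,A(\omega-\omega')\rangle,\qquad|\partial_vD|\le2\sigma R.$$
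Let $\chi(x)=\min\{1,(\sigma+1-x)_+\}$. Since $\sigma\ge1$, we have $x\chi(x)-\chi'(x)\le\sigma+1$ almost everywhere. Gaussian integration by parts and $D\ge0$ give
$$
\begin{aligned}
\sigma\langle v,z_t-z_{t'}\rangle
&=E\big[(Z\chi(Z)-\chi'(Z))D\big]+E\big[(1-\chi(Z))\,\partial_vD\big]\\
&\le(\sigma+1)\bar D+2\sigma R\Pr(Z>\sigma).
\end{aligned}
$$
Here $\Pr(Z>\sigma)\le\frac12e^{-\sigma^2/2}=1/(2T)$. Thus $\|P_t(z_{t'}-z_t)\|\le2\bar D+R/T$, and (6) holds under both rules.

*Summation.* Both $z_{t-1}$ and $z_t$ lie in $V_{t+1}$, so
$$\|z_t-z_{t-1}\|\le\|P_{t+1}(z_{t+1}-z_t)\|+\|P_{t+1}(z_{t+1}-z_{t-1})\|.$$
Apply (6) and sum over $t=1,\dots,T$. Each increment of $\Phi$ is nonnegative and is counted at most three times. Hence $\Gamma\le42\Phi_{T+1}+10T\delta+2R$. Lemma 2 and $\sqrt B\ge2$ complete the proof. □

**Lemma 5** *Every stage returns a valid lower bound on $C^*$. With $c_1=2.5\cdot10^7$, its new gap $G'$ satisfies*
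$$G'\le\min\{G,\ 0.6\,G+c_1M\Theta(T)/T\}.$$

**Proof.** The risk never increases and the lower bound never decreases, so $G'\le G$. By convexity, any $w\in W$ with $C(Aw)\le\tau$ belongs to every $K_t$. If some $K_t$ is empty, then $C^*>\tau$ and $G'\le G/2$.

Now suppose that the stage completes, and let $\varepsilon_t=C(f_t)-\tau$. The candidate in step (e) equals $\hat f_t+\gamma(z_t-z_{t-1})$. The tangent function of $C$ at $\hat f_t$ is at most $C(f_{t-1})$ at $f_{t-1}$, and at most $\tau$ at $z_t$. Smoothness therefore gives
$$\varepsilon_t\le\min\Big\{\varepsilon_{t-1},\ (1-\gamma)\varepsilon_{t-1}+\frac{L\gamma^2}2\|z_t-z_{t-1}\|^2\Big\}.$$
Let $\eta=8L\Gamma^2/T^3$. At least $T/2$ steps have $\|z_t-z_{t-1}\|\le2\Gamma/T$. Each of them multiplies $(\varepsilon_t-\eta)_+$ by at most $1-\gamma$, and the other steps do not increase it. Since $\varepsilon_0=G/2$,
$$G'=G/2+\varepsilon_T\le(1+e^{-2})G/2+\eta\le0.57\,G+\eta.$$

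The trivial bound $\Gamma\le2RT$ gives $\eta\le8M/T$. This proves the claim with $1$ in place of $\Theta$. It remains to prove it with $\min\{\Theta_1,\Theta_2\}$ in place of $\Theta$.

In a regular stage, Lemma 4 gives
$$\eta\le16\cdot220^2\Big(\frac{L\delta^2}T+\frac{LR^2B}{T^3}\Big)\le0.01\,G+2\cdot10^5\,\frac{MB}{T^3},$$
and $B/T^2\le\min\{\Theta_1,\Theta_2\}$. Otherwise Rule 1 is in use and $\delta<R/\sqrt q$. The definition of $\delta$ then gives $G'\le G<c_1M/(qT)$, and $1/q\le\Theta_1=\min\{\Theta_1,\Theta_2\}$. □

**Proof of Theorem 1.** Put $U(T)=M\Theta(T)/T$, so that $T^3U(T)$ is nondecreasing. Let $G_2$ be the initial gap, and for $T=4,8,\dots$ let $G_T$ be the gap after the six stages of length $T$. The initial lower bound is valid by convexity. We show by induction that $G_T\le5c_1U(T)$.

Smoothness gives $G_2\le LR^2/2=M/8$, while $U(2)=M/2$. For the induction step, $0.6^6<1/16$ and $U(T/2)\le8U(T)$, so Lemma 5 gives
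$$G_T\le G_{T/2}/16+2.5\,c_1U(T)\le5c_1U(T).$$
The gap $G_T$ is reached within $60T$ queries. Unless the algorithm has already stopped with gap zero, let $T$ be the largest power of two with $2\le T\le m$ for which $G_T$ is reached within $m$ queries. Then $m<120T$, and hence
$$\Delta C(F_m)\le C(F_m)-\underline C\le5\cdot120^3c_1\,\frac{M\Theta(m)}m.\tag{7}$$

It remains to estimate $\Theta(m)$. If $\ell_1\ge m$, then $\Theta(m)\le1\le\ell_1/m$. Otherwise the choice $q=\lceil m/\ell_1\rceil$ gives $\Theta_1(m)\le3\ell_1/m$. Since $\ell_1\le4\log(2p_1)$, this proves the bound $cM\log(2p_1)/m^2$.

For the other bound, let $N_q=\sum_{l\le q}\log^2(mp_l)$. Since $m\ge4$, we have $\ell_l+\log m\le3\log(mp_l)$ for $l\le d$. Let $q$ be the largest number in $\{0,\dots,d\}$ with $qN_q\le m^2$.

* If $q=0$, then $m\psi(m)=1\ge\Theta(m)$.
* If $q=d$, then $\Theta_2(m)\le9N_d/m^2\le9m\psi(m)$.
* Otherwise $m\psi(m)\ge\max\{N_q/m^2,\,1/(q+1)\}$, so $\Theta_1(m)\le1/q+9N_q/m^2\le11m\psi(m)$.

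Substituting in (7) completes the proof. □

**Remark.** The Gaussian integral of Rule 2 can be replaced by sampling. Suppose that step $t\ge1$ uses a point of $K_t$ whose fitted vector is at distance $\nu_t$ from that of the exact center. Lemmas 2 and 3 and inequality (6) still hold for the exact centers of the realized sets and subspaces. The bound on $\Gamma$ thus increases by at most $2\sum_t\nu_t$. The average of $T^2$ fresh independent copies of $\omega_t(\xi)$ has $E\nu_t^2\le R^2/T^2$, so $E(\sum_t\nu_t)^2\le R^2$. Lemma 5 then gains a term with mean $O(M/T^3)$. Hence Theorem 1 holds in expectation for an algorithm that solves $O(m^3)$ explicit convex programs.

## 5. Lower Bound

We now show that the rate is optimal, even for a known squared error loss with an exact fit.

**Theorem 2** *Let $m\ge1$, $n\ge3m+2$ and $C(f)=\frac12\|f-y\|^2$ for a fixed unit vector $y$. Consider any deterministic method that makes $m$ queries and returns coefficients $\hat v$.*

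*(a) If $q\le\min\{d,m+1\}$ and $p_q\ge(m+1)^3$, there is a design with $y\in\mathcal S$ for which*
$$\Delta C(X\hat v)\ge10^{-4}M\min\Big\{\frac1{q(m+1)},\ \frac1{(m+1)^3}\sum_{l\le q}\log^2p_l\Big\}.$$

*(b) If at least $4(m+1)^2$ blocks have size at least $p\ge2$, there is a design with $y\in\mathcal S$ for which*
$$\Delta C(X\hat v)\ge10^{-4}M\min\Big\{\frac1{m+1},\ \frac{\log p}{(m+1)^2}\Big\}.$$

We build the design while the method runs, as in Nemirovsky and Yudin (1983) and Kornowski and Shamir (2024). Regard query $t$ as a pair $(u_t,v_t)$, answered by $X^\top u_t$ and $Xv_t$. Evaluations of $C$ carry no information about $X$, so they count as the pair $(0,0)$. Put $v_{m+1}=\hat v$, and let all later $v_t$, and all $u_t$ with $t>m$, be zero.

Fix $T$ with $m+1\le T\le2m+2$, and set $e_1=y$ and $e_{T+1}=0$. At time $t\le T$, we choose a coefficient vector $b_t$ orthogonal to $v_1,\dots,v_t$. If $t<T$, we also choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and $u_1,\dots,u_t$. This is possible because $n\ge T+m$. The design is
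$$X=\sum_{t=1}^T(e_t-e_{t+1})b_t^\top.\tag{8}$$

**Lemma 6** *The queries can be answered consistently with (8), and $C(X\hat v)\ge1/(2m+2)$. If $\langle b_t,v^*\rangle=1$ for all $t$, then $Xv^*=y$.*

**Proof.** Terms of (8) with index greater than $t$ contribute nothing to $Xv_t$ or $X^\top u_t$. Thus both answers are determined at time $t$. The vector $X\hat v$ is a combination of the vectors $e_t-e_{t+1}$ with $t\le m$, so it is orthogonal to $e=e_1+\dots+e_{m+1}$. Since $\langle y,e\rangle=1$, we get $\|X\hat v-y\|^2\ge1/(m+1)$. The last claim follows by telescoping. □

It remains to choose the $b_t$ so that a feasible $v^*$ exists while $\mathcal S$ stays small. We pass through the blocks one after another, and round by taking vertices of polytopes, as in Beck and Fiala (1981).

**Proof of Theorem 2.** (a) Let $\Lambda=\sum_{l\le q}\log^2p_l$. For $l\le q$, set
$$k_l=\Big\lceil\frac{(m+1)\log^2p_l}\Lambda\Big\rceil,\qquad\theta_l=\min\Big\{\frac12,\ \frac{\log p_l}{6k_l}\Big\}.$$
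Then $k_l\le m+1$, and $T=\sum_lk_l$ lies between $m+1$ and $2m+2$. Divide the times into consecutive periods of lengths $k_1,\dots,k_q$. In period $l$, the vector $b_t$ is supported on block $l$.

*Construction.* Fix a period and drop the subscript $l$. Start with $s_0=(1,\dots,1)\in\mathbb R^p$, and write $J_i=\{j:s_i(j)=1\}$. Let $t$ be the $i$th time of the period. Consider the polytope of vectors $s$ such that $0\le s\le s_{i-1}$ and $s-(1-\theta)s_{i-1}$ is orthogonal to the current block of each of $v_1,\dots,v_t$. It contains $(1-\theta)s_{i-1}$. Let $s_i$ be a vertex that maximizes $\sum_{j\in J_{i-1}}s(j)$, and set
$$b_t=s_{i-1}-\frac{s_{i-1}-s_i}\theta.\tag{9}$$
This vector has the required orthogonality.

*Exact fit.* The polytope has at most $m+1$ nontrivial equations. At a vertex, therefore, at most $m+1$ coordinates lie strictly between their bounds. It follows that $|J_i|\ge(1-\theta)|J_{i-1}|-(m+1)$. Since $1-\theta>e^{-2\theta}$,
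$$|J_k|\ge(1-\theta)^kp-k(m+1)>p^{2/3}-(m+1)^2\ge0.$$
A coordinate $j\in J_k$ has $b_t(j)=1$ throughout the period. Let $v^*$ put weight one on one such coordinate in each of the $q$ blocks. Then $v^*$ is feasible, and $Xv^*=y$ by Lemma 6. Hence $C^*=0$.

*Diameter.* Number the vectors $e_t$ from the start of the period. Column $j$ of the block is
$$\sum_{i=1}^ks_{i-1}(j)(e_i-e_{i+1})-\frac1\theta\sum_{i=1}^k\big(s_{i-1}(j)-s_i(j)\big)(e_i-e_{i+1}).$$
The numbers $s_i(j)$ are nonnegative and nonincreasing, starting from one. So the first sum is a convex combination of the vectors $e_1-e_{i+1}$. In the second sum, the coefficients are nonnegative and add up to at most one. Hence
$$R_l\le\sqrt2\,(1+1/\theta_l)\le\frac3{\sqrt2\,\theta_l}.\tag{10}$$
Blocks from nonadjacent periods have orthogonal columns, and the blocks $l>q$ are zero. Separating odd and even periods gives $R^2\le2\sum_lR_l^2\le9\sum_{l\le q}\theta_l^{-2}$. Since $\log p_l>2$, we have $1/\theta_l\le3+6(m+1)\log p_l/\Lambda$. Therefore
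$$M=4R^2\le36\Big(18q+\frac{72(m+1)^2}\Lambda\Big)\le3240\max\Big\{q,\ \frac{(m+1)^2}\Lambda\Big\}.$$
Together with $\Delta C(X\hat v)\ge1/(2m+2)$, this proves (a).

(b) Let
$$k=\min\{m+1,\lfloor\log_2p\rfloor\},\qquad q=\lceil(m+1)/k\rceil,\qquad N=2k(m+1).$$
Use $q$ periods of length $k$, so that $m+1\le T=qk\le2m+2$. Give each period its own group of $N$ blocks, and use $2^k$ coordinates in each block. This takes $qN\le4(m+1)^2$ blocks.

We repeat the construction with $\theta=1/2$, where $s_i$ now ranges over all used coordinates of the group. Call a block *clean* at step $i$ if, for every $i'\le i$, the vector $s_{i'}$ has $2^{k-i'}$ ones in that block and zeros in its other coordinates. At step $i$, add one equation to the polytope for each block that was clean at step $i-1$, requiring its coordinates to sum to $2^{k-i}$. The polytope still contains $s_{i-1}/2$. Let $s_i$ be any vertex, and let $b_t$ be $2/N$ times the vector in (9).

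Suppose that $\nu$ of the previously clean blocks contain a fractional coordinate of $s_i$. Each contains at least two, since its sum is an integer. At most $m+1+\nu$ equations involve coordinates that lie strictly between their bounds, and at a vertex these equations determine those coordinates. Hence $2\nu\le m+1+\nu$, so at most $m+1$ blocks cease to be clean at each step.

At least $N/2$ blocks are therefore clean after $k$ steps. Let $v^*$ put weight one on the remaining coordinate in exactly $N/2$ clean blocks of each group. Then $v^*$ is feasible and $\langle b_t,v^*\rangle=1$ for all $t$.

By the argument for (10), each column has norm at most $6\sqrt2/N$. Each group thus contributes a vector of norm at most $6\sqrt2$. Nonadjacent groups are orthogonal, so $R^2\le144q$ and $M\le576q\le1152(m+1)/k$. Lemma 6 gives
$$\Delta C(X\hat v)\ge\frac{Mk}{2304(m+1)^2}.$$
Since $k\ge\frac12\min\{m+1,\log p\}$, this proves (b). □

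Let $\mathcal E_m$ be the infimum, over deterministic methods with $m$ queries and feasible output, of the worst-case ratio $\Delta C/M$. The worst case is taken over all problems of section 2 with the given dimensions and $M>0$. We write $\asymp$ for equality up to absolute constants.

**Corollary 1** *Let $m\ge4$ and $n\ge3m+2$. If $p_d\ge(m+1)^3$, then*
$$\mathcal E_m\asymp\max_{1\le q\le d}\ \min\Big\{\frac1{qm},\ \frac1{m^3}\sum_{l\le q}\log^2p_l\Big\}.$$
*If all blocks have size $p\ge2$, and either $p\ge(m+1)^3$ or $d\ge4(m+1)^2$, then*
$$\mathcal E_m\asymp\min\Big\{\frac1m,\ \frac{\log p}{m^2},\ \frac{d\log^2p}{m^3}\Big\}.$$
*In particular, the second formula holds whenever the total number of inputs $dp$ is at least $4(m+1)^5$.*

**Proof.** In the first case, $\log(mp_l)\le\frac43\log p_l$. The maximum is attained at some $q\le m$, because the inner minimum equals $1/(qm)$ for $q\ge m$. Theorems 1 and 2(a) give the first formula.

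For equal sizes, put $x=\log p/m$. The quantity $\max_{q\le d}\min\{1/q,qx^2\}$ is at most $\min\{1,x,dx^2\}$. The choice $q=\min\{d,\lceil1/x\rceil\}$ shows that it is at least half as large. This gives the second formula when $p\ge(m+1)^3$. When $d\ge4(m+1)^2$, the third term of that formula exceeds the second, and Theorems 1 and 2(b) apply. □

## 6. Discussion

Under the assumptions of Kim and Kim (2004), the order $M/m$ is optimal only when some block is exponentially large in $m$. For equal blocks in high dimension, the optimal error passes through three regimes. It is $M/m$ up to $m\approx\log p$, then $M\log p/m^2$ up to $m\approx d\log p$, and $Md\log^2p/m^3$ afterwards. The middle regime is absent when there is a single constraint.

The output need not be sparse, but Maurey's sampling argument makes it sparse without further queries. Write $F_m=Aw$, draw $N$ columns independently from each distribution $w_l$, and average within each block. The resulting feasible point has mean $F_m$ and total variance at most $\sum_lR_l^2/N\le R^2/N$. It has at most $N$ nonzero coefficients per block, and its expected risk is at most $C(F_m)+M/(8N)$.

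Our results count accesses to the data and to the risk. The work between queries is much heavier than in the gradient LASSO, and the constant in Theorem 1 is very large, so we make no claim about running time in practice. The lower bound concerns deterministic methods in high dimension. Whether randomization can improve the dependence on $d$ or on the block sizes is not settled here.

## References

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, *3*, 1–8.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., & Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *ACM-SIAM Symposium on Discrete Algorithms*.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Duchi, J., Hazan, E., & Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, *12*, 2121–2159.

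Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, *3*, 95–110.

Hazan, E., & Kale, S. (2010). Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, *80*, 165–188.

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *International Conference on Machine Learning*.

Karmarkar, I., O'Carroll, L., & Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Kim, Y., & Kim, J. (2004). Gradient LASSO for feature selection. *International Conference on Machine Learning*.

Kornowski, G., & Shamir, O. (2024). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

Lacoste-Julien, S., & Jaggi, M. (2015). On the global linear convergence of Frank-Wolfe optimization variants. *Advances in Neural Information Processing Systems*.

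Lan, G. (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, *149*, 1–45.

Lemaréchal, C., Nemirovskii, A., & Nesterov, Y. (1995). New variants of bundle methods. *Mathematical Programming*, *69*, 111–147.

Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., & Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Martínez-Rubio, D., Bullins, B., Guzmán, C., & Molina, M. (2026). Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

Martínez-Rubio, D., & Guzmán, C. (2026). Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.

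Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, *103*, 127–152.

Ouyang, Y. (2026). An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, *58*, 267–288.
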